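\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,times,algorithm}
\usepackage[margin=1in]{geometry}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\title{Clustering under Local Stability with Metric Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cluster is locally perturbation resilient if it stays in the optimal solution whenever the distances change by a bounded factor, no matter what happens to the other clusters. Balcan and White (2017) showed that local search for $k$-median returns every cluster that is resilient to factor $3+\epsilon$. Their proof needs the cluster to survive perturbations that violate the triangle inequality. They handled the weaker requirement of resilience to \emph{metric} perturbations only for $k$-center.

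We give the first such guarantees, to our knowledge, for $k$-median and $k$-means. First, we prove that every single-swap local optimum for $k$-median is a global optimum under some metric perturbation of factor 16. This gives one polynomial-time algorithm that matches any given approximation ratio up to $\epsilon$, returns every cluster covered by the theorem of Balcan and White, and also returns every cluster resilient to metric perturbations of factor $16+\epsilon$. Second, we give a primal-dual approximation algorithm that lowers the metric factor to 5, for $k$-median, $k$-means, and all higher powers of the distance.
\end{abstract}

\section{Introduction}

The $k$-median and $k$-means problems ask for $k$ centers in a metric space that minimize the total distance, or squared distance, from the points to their closest centers. Both are hard to approximate beyond a constant factor, and a constant-factor approximation need not share a single cluster with the optimum. Beyond worst-case analysis explains when the optimal clusters can nevertheless be found. Its best-known condition is $\alpha$-perturbation resilience~\cite{BL}, under which the optimal clustering is unchanged when each distance is stretched by a factor of at most $\alpha$.

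A dataset may contain a few clear clusters next to many ambiguous ones. Balcan and White~\cite{BW} therefore defined $\alpha$-local perturbation resilience ($\alpha$-LPR), which asks only that one given cluster survive. They proved that local search is a $(3+\epsilon)$-approximation for $k$-median that outputs every $(3+\epsilon)$-LPR cluster.

Their proof stretches all distances except those used by the algorithm's solution, and the result is usually not a metric. Angelidakis et al.~\cite{AMM} proposed allowing only perturbations that are themselves metrics. We call a cluster that survives all of these $\alpha$-MLPR. The difference is not just a constant: a cluster can be $\alpha$-MLPR for an arbitrarily large $\alpha$ and fail to be $1.01$-LPR (Fact~\ref{fact:sep}). Such a cluster is not covered by the theorem of Balcan and White. Nor is it covered by the algorithm of~\cite{AMM}, unless every other cluster is stable too.

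This leaves two questions. \emph{(1)} Can local search also recover the $O(1)$-MLPR clusters, with no loss in its other guarantees? \emph{(2)} Is there one small constant $\alpha$ for which the $\alpha$-MLPR clusters can be recovered for $k$-median, $k$-means, and higher powers alike?

\subsection{Our results and techniques}

The answer to both questions is yes. In each case we construct a metric close to the input, together with a dual solution proving that our centers are optimal in that metric.

\paragraph{Local search under metric perturbations}
In Section~\ref{sec:ls}, we strengthen the $k$-median theorem of~\cite{BW}. Given any $\kappa$-approximate solution, we compute in polynomial time a $(\kappa+\epsilon)$-approximation that contains every $(3+\epsilon)$-LPR cluster and every $(16+\epsilon)$-MLPR cluster (Theorem~\ref{thm:main}). The ratio comes from the standard device of a warm start. The new part is the metric guarantee.

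The obstacle is that an unstretched edge from a point to its center is a shortcut, and through the triangle inequality it also helps competing solutions. We partially stretch the edges of points that lie near a Voronoi boundary. The stretch is large enough to make the shortcuts useless across cells. It is also small enough that swap optimality still bounds the benefit of any new center.

\paragraph{A primal-dual algorithm}
In Section~\ref{sec:pd}, we give a polynomial-time $5^p$-approximation for the sum of $p$-th powers of distances that returns every 5-MLPR cluster (Theorem~\ref{thm:pd}). The dual solution of Jain and Vazirani~\cite{JV} gives each point a radius, and these radii are 1-Lipschitz. Consequently, a shortcut that is at least as long as the radii of its endpoints leaves every dual constraint unchanged. Most of the work goes into opening exactly $k$ centers so that each point has such a shortcut.

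The constants 5 and 16 are larger than $3+\epsilon$, and we do not claim that they are optimal. Theorem~\ref{thm:main} contains the earlier $k$-median guarantee. Theorem~\ref{thm:pd} gives up some approximation ratio in exchange for a smaller metric constant.

\subsection{Related work}

\paragraph{Clustering}
Local search is a $(3+\epsilon)$-approximation for $k$-median~\cite{Arya}. The best ratio has since dropped to $2+\epsilon$~\cite{CGLSS}, and recent preprints obtain $1.95$~\cite{Buhai} and $1+2/e+\epsilon$~\cite{OAI}. Any of these can supply the starting solution in Theorem~\ref{thm:main}.

\paragraph{Perturbation resilience}
When the whole instance is resilient, $k$-median and $k$-means can be solved exactly for $\alpha=3$~\cite{ABS}, for $\alpha=1+\sqrt2$~\cite{BLi}, and for $\alpha=2$ even with metric perturbations~\cite{AMM}. For symmetric $k$-center, every 2-approximation returns all 2-MLPR clusters~\cite{BW,BHW}. That proof shortens assignment edges to one common radius, and our perturbation in Section~\ref{sec:pd} extends the idea to radii that vary from point to point.

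For $k$-means, Balcan and White state a guarantee for $(9+\epsilon)$-LPR clusters, again with non-metric perturbations. Their constant comes from the Euclidean analysis of squared distances in~\cite{Kanungo}. Our constant 5 applies to the distances of an arbitrary metric, and corresponds to 25 on squared distances.

\paragraph{Certified algorithms}
Makarychev and Makarychev~\cite{MM} call an algorithm \emph{certified} if its output is optimal for a perturbation of the input. The local search analyses in~\cite{CS,BW,MM} have this form. We know of no earlier constant-factor certificate for $k$-median or $k$-means in general metrics whose perturbation is itself a metric.

\section{Preliminaries}\label{sec:prelim}

An instance consists of a set $S$ of $n$ points, a rational metric $d$ on $S$, and an integer $2\le k<n$. We fix an integer $p\ge1$, where $p=1$ is $k$-median and $p=2$ is $k$-means.

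A \emph{solution} is a map $\sigma:S\to S$ that takes at most $k$ values, called centers. Its clusters are the preimages of the centers, and $\cost_d(\sigma)=\sum_v d(v,\sigma(v))^p$. The minimum cost is $\OPT_d$. A \emph{Voronoi assignment} to $X\subseteq S$ sends each point to a closest member of $X$, and we denote its cost by $\cost_d(X)$. An optimal solution is a Voronoi assignment to $k$ centers, each of which lies in its own cluster. We write $z^+=\max(z,0)$.

An \emph{$\alpha$-perturbation} is a function $d'$ on $S\times S$ with $d\le d'\le\alpha d$. The \emph{metric completion} of a symmetric $\alpha$-perturbation is its shortest-path metric, which is again an $\alpha$-perturbation.

\begin{definition}[\cite{BW}]
A set $C$ is \emph{$\alpha$-LPR} if it is a cluster of every optimal solution under every $\alpha$-perturbation. It is \emph{$\alpha$-MLPR} if this holds for every $\alpha$-perturbation that is a metric.
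\end{definition}

The next fact shows that our results do not follow from results for LPR clusters by adjusting constants. It is proved in Appendix~\ref{app}.

\begin{fact}\label{fact:sep}
For all $\alpha,\gamma>1$, some $k$-median instance has a cluster that is $\alpha$-MLPR but not $\gamma$-LPR.
\end{fact}

We prove optimality with the usual form of weak duality.

\begin{fact}\label{fact:dual}
Suppose that $\sum_v(a(v)-d'(v,y)^p)^+\le\Lambda$ for all $y\in S$. Then $\OPT_{d'}\ge\sum_v a(v)-k\Lambda$.
\end{fact}
\begin{proof}
If $\sigma$ has center set $Y$, then $d'(v,\sigma(v))^p\ge a(v)-\sum_{y\in Y}(a(v)-d'(v,y)^p)^+$. Sum this over $v$.
\end{proof}

Given a cluster $C$, we call $C$ and $S\setminus C$ the two \emph{sides}. A pair of points is \emph{crossing} if they lie on different sides. It turns out that the triangle inequality matters only within each side.

\begin{lemma}\label{lem:sides}
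Let $C$ be $\alpha$-MLPR, and let $\hat d$ be a symmetric $\alpha$-perturbation whose restriction to each side is a metric. Then $C$ is a cluster of every optimal solution under $\hat d$.
\end{lemma}
\begin{proof}
Let $\bar d\le\hat d$ be the metric completion, and let $\sigma$ be optimal under $\bar d$. If $w$ lies on a shortest path from $v$ to $\sigma(v)$, then $\sigma(v)$ is also a closest center to $w$. Reassigning $w$ to $\sigma(v)$ therefore preserves optimality, so $v$ and $w$ are on the same side. Hence the path stays on one side, and $\bar d(v,\sigma(v))=\hat d(v,\sigma(v))$. It follows that $\OPT_{\hat d}=\OPT_{\bar d}$. Every optimal solution under $\hat d$ is thus optimal under $\bar d$, and so has $C$ as a cluster.
\end{proof}

\begin{lemma}\label{lem:recover}
If $X$ is an optimal set of centers under a metric $\alpha$-perturbation $d'$, then every Voronoi assignment to $X$ under $d$ contains every $\alpha$-MLPR cluster.
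\end{lemma}
\begin{proof}
Let $C$ be $\alpha$-MLPR. Let $\hat d$ equal $d$ on crossing pairs and $d'$ elsewhere. By Lemma~\ref{lem:sides}, no optimal solution under $\hat d$ uses a crossing pair, so $\OPT_{\hat d}=\OPT_{d'}$.

A Voronoi assignment $\sigma'$ to $X$ under $d'$ has $C$ as a cluster, so $|X\cap C|=1$. Suppose some $v$ has a $d$-closest center $x$ on the other side. Then $\hat d(v,x)=d(v,x)\le\hat d(v,\sigma'(v))$. Reassigning $v$ to $x$ gives an optimal solution under $\hat d$ that uses a crossing pair, a contradiction.
\end{proof}

To run local search in polynomial time, we also need a version that tolerates rounding errors. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:near}
Let $p=1$, $\alpha\ge2$ and $0<\theta\le1$. Suppose $d'$ is an $\alpha$-perturbation and
\[
\cost_{d'}(\sigma)\le\OPT_{d'}+\frac{\theta\,\OPT_d}{20n^2}.
\]
Then $\sigma$ contains every $(1+\theta)\alpha$-LPR cluster. If $d'$ is a metric, then $\sigma$ contains every $(1+\theta)\alpha$-MLPR cluster.
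\end{lemma}

\section{Local search under metric perturbations}\label{sec:ls}

This section concerns $k$-median, so $p=1$ throughout. We prove the following guarantee for Algorithm~\ref{alg:ls}.

\begin{theorem}\label{thm:main}
Fix $\kappa\ge1$ and $0<\epsilon\le1$. Given a $k$-median instance and a $\kappa$-approximate set of $k$ centers, Algorithm~\ref{alg:ls} runs in polynomial time and returns a $(\kappa+\epsilon)$-approximation that contains every $(3+\epsilon)$-LPR cluster and every $(16+\epsilon)$-MLPR cluster.
\end{theorem}

\begin{algorithm}[h]
\caption{Local search on rounded distances}\label{alg:ls}
\textbf{Input:} an instance $(S,d)$, a $\kappa$-approximate set $X_0$, and $\epsilon$.
\begin{enumerate}
\item Set $\theta=\epsilon/16$, $\zeta=\theta\,\cost_d(X_0)/(320\kappa n^4)$, $\tilde d=\zeta\lceil d/\zeta\rceil$, and $X=X_0$.
\item While exchanging at most $\lceil2/\theta\rceil$ centers can lower $\cost_{\tilde d}(X)$, make such an exchange.
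\end{enumerate}
\textbf{Output:} a Voronoi assignment to $X$ under $d$.
\end{algorithm}

The heart of the proof is a structural theorem that needs only single swaps.

\begin{theorem}\label{thm:swap}
Let $X$ be a set of $k$ centers whose cost cannot be lowered by exchanging one center, and let $\sigma$ be any Voronoi assignment to $X$. Then $\sigma$ is optimal under some metric 16-perturbation.
\end{theorem}

\paragraph{The perturbation}
Let $V_x=\sigma^{-1}(x)$. Let $d_1(v)$ and $d_2(v)$ be the distances from $v$ to its closest and second closest centers. Both are 1-Lipschitz, so the \emph{margin} $m=d_2-d_1$ is 2-Lipschitz. Moreover,
\begin{equation}\label{eq:margin}
m(u)\le2d(u,v)\qquad\text{whenever }\sigma(u)\ne\sigma(v),
\end{equation}
because then $d_2(u)\le d(u,v)+d_1(v)\le2d(u,v)+d_1(u)$.

Let $D_x=d(x,X\setminus\{x\})$. On $V_x$ we have $m\le D_x$, with equality at $x$. Define
\[
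H_x(t)=\sum_{v\in V_x}\min(t,m(v)),\qquad\lambda=\min_{x\in X}H_x(D_x)>0.
\]
Thus $\lambda$ is the least cost of closing a center. Each $H_x$ is continuous, concave and nondecreasing, with $H_x(0)=0$. We can therefore choose $t_x\in(0,D_x/2]$ with $H_x(t_x)=\lambda/2$.

Let $g_x(u)=\max(d(u,x),d_2(u))$. This function is 1-Lipschitz, is at least $d_1$, and equals $d_2$ on $V_x$. Also $g_x\ge t_x$, since $2g_x(u)\ge d(u,x)+d(u,X\setminus\{x\})\ge D_x$. Now define
\begin{align*}
\beta(u)&=\max_{x\in X}\frac{4t_x}{g_x(u)}\le4, &
b(u)&=\beta(u)d_1(u),\\
\ell(u)&=\max\bigl(d_1(u),\,b(u)-4m(u)\bigr), &
s(u)&=4\min\bigl(t_{\sigma(u)},m(u)\bigr).
\end{align*}
Here $\ell(u)$ will be the new length of the edge from $u$ to its center, and $s(u)$ is the share that $u$ pays for that center. The shares in each cell sum to $2\lambda$. Our dual solution is $a=\ell+s$. Since $s\le4m$,
\begin{equation}\label{eq:a}
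a\le\max(d_1+s,\,b).
\end{equation}

\begin{lemma}\label{lem:props}
The following hold for all $u,v\in S$.
\begin{enumerate}
\item $b(v)\le\beta(u)d_1(v)+4d(u,v)$.
\item $\ell$ is 16-Lipschitz, and $d_1\le\ell\le4d_1$.
\item If $\sigma(u)\ne\sigma(v)$, then $\ell(u)+16d(u,v)\ge\max\bigl(a(v),4t_{\sigma(u)}\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $x$,
\[
\Bigl(\frac{4t_x}{g_x(v)}-\frac{4t_x}{g_x(u)}\Bigr)d_1(v)\le4\cdot\frac{t_x}{g_x(u)}\cdot\frac{d_1(v)}{g_x(v)}\cdot d(u,v)\le4d(u,v),
\]
which gives part 1. Since $\beta\le4$, part 1 shows that $b$ is 8-Lipschitz, and part 2 follows.

For part 3, write $\delta=d(u,v)$. By \eqref{eq:margin},
\[
d_1(v)+s(v)\le d_1(u)+9\delta,\qquad b(v)\le b(u)+8\delta\le\ell(u)+4m(u)+8\delta\le\ell(u)+16\delta.
\]
By \eqref{eq:a}, this bounds $a(v)$. Finally, let $x=\sigma(u)$. Since $g_x(u)=d_2(u)\ge t_x$, we have $b(u)\ge4t_x(1-m(u)/d_2(u))\ge4t_x-4m(u)$. Hence $\ell(u)\ge4t_x-8m(u)\ge4t_x-16\delta$.
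\end{proof}

Join every pair $u,v$ by a \emph{slow} edge of length $16d(u,v)$. In addition, join every $u\notin X$ to $\sigma(u)$ by a \emph{fast} edge of length $\ell(u)$. Let $d'$ be the shortest-path metric of this graph. Each edge is at least as long as the $d$-distance between its endpoints, so $d'$ is a metric 16-perturbation. The next lemma says that the fast edges help a point only inside its own cell.

\begin{lemma}\label{lem:paths}
If $d'(v,y)<\min(a(v),16d(v,y))$, then $\sigma(v)=\sigma(y)$ and $d'(v,y)\ge\ell(v)+\ell(y)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:props}(2), $\ell$ vanishes on $X$, and it changes across any edge by at most the length of that edge. So every path between a point $u$ and a center has length at least $\ell(u)$.

A shortest path from $v$ to $y$ must use a fast edge, so it visits a center. Let $z$ be the first one. Every edge before $z$ is slow, except possibly the last.

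Suppose $z\ne\sigma(v)$. Let $u$ be the predecessor of $z$ if that last edge is fast, and let $u=z$ otherwise. Then $\sigma(u)=z$, and by Lemma~\ref{lem:props}(3) the path has length at least $16d(v,u)+\ell(u)\ge a(v)$. This is a contradiction. So $z=\sigma(v)$, and the parts of the path before and after $z$ have lengths at least $\ell(v)$ and $\ell(y)$.

If $y\notin V_z$, then the second part has an edge from some $u\in V_z$ to some $w\notin V_z$. This edge is slow. By Lemma~\ref{lem:props}(3), the second part has length at least $\ell(u)+16d(u,w)\ge4t_z\ge s(v)$. The whole path again has length at least $a(v)$, a contradiction.
\end{proof}

We can now check that the dual solution is feasible.

\begin{proof}[Proof of Theorem~\ref{thm:swap}]
Fix $y\in S$ and put $c(v)=(a(v)-d'(v,y))^+$. It suffices to show that $\sum_vc(v)\le2\lambda$. Indeed, Fact~\ref{fact:dual} then gives
\[
\OPT_{d'}\ge\sum_va(v)-2k\lambda=\sum_v\ell(v)\ge\cost_{d'}(\sigma).
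\]
Write $x=\sigma(y)$, $R=d_1(y)$ and $\delta_v=d(v,y)$. By Lemma~\ref{lem:paths},
\begin{equation}\label{eq:c}
c(v)\le
\begin{cases}
(a(v)-16\delta_v)^+ & \text{if }v\notin V_x,\\
\max\bigl(0,\ a(v)-16\delta_v,\ s(v)-\ell(y)\bigr) & \text{if }v\in V_x.
\end{cases}
\end{equation}
If $y\in X$, then parts 2 and 3 of Lemma~\ref{lem:props} give $c\le s$ on $V_x$ and $c=0$ elsewhere, and we are done. So assume $R>0$.

Let $w_v=d_1(v)-\delta_v\le R$ be the gain of $v$ from moving to $y$. For each $z\in X$, replacing $z$ by $y$ does not lower the cost, which means that
\begin{equation}\label{eq:swap}
\sum_{v\notin V_z}w_v^+\le\sum_{v\in V_z}\min(m(v),-w_v).
\end{equation}
For $v\in V_z$ we have $-w_v\le d(z,y)\le g_z(y)$, and hence $\min(m(v),-w_v)+w_v^+\le\min(m(v),g_z(y))$. So the total gain $G=\sum_{v\in S}w_v^+$ is at most $H_z(g_z(y))$ for every $z$. By the definition of $\lambda$ and the concavity of $H_z$,
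\begin{equation}\label{eq:G}
G\le\lambda,\qquad\text{and}\qquad G\le\frac{g_z(y)}{t_z}\cdot\frac\lambda2\quad\text{for all }z\in X.
\end{equation}
We also record two bounds, the second of which follows from Lemma~\ref{lem:props}(1):
\begin{equation}\label{eq:lin}
d_1(v)\le\gamma w_v+4\delta_v\ \text{ if }1\le\gamma\le4,\qquad
b(v)\le\gamma w_v+8\delta_v\ \text{ if }\beta(y)\le\gamma\le4.
\end{equation}

\emph{Case 1: $\ell(y)\le4t_x$.} Set $\gamma=\ell(y)/R\in[1,4]$. We claim that every $v$ satisfies
\begin{equation}\label{eq:b}
b(v)\le\gamma w_v+4m(y)+8\delta_v.
\end{equation}
If $\beta(y)\le\gamma$, this follows from \eqref{eq:lin}. Otherwise, apply \eqref{eq:lin} with $\beta(y)$ in place of $\gamma$, and use
\[
(\beta(y)-\gamma)w_v\le(\beta(y)-\gamma)R=b(y)-\ell(y)\le4m(y).
\]

Let $v\notin V_x$. By \eqref{eq:margin}, both $s(v)$ and $4m(y)$ are at most $8\delta_v$. So \eqref{eq:a}, \eqref{eq:lin} and \eqref{eq:b} give $a(v)\le\gamma w_v+16\delta_v$, and therefore $c(v)\le\gamma w_v^+$.

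Let $v\in V_x$. Since $4m(y)-4m(v)\le8\delta_v$, \eqref{eq:lin} and \eqref{eq:b} give $\ell(v)\le\gamma w_v+16\delta_v$. Also $s(v)\ge\gamma\min(R,m(v))$, because $4t_x\ge\gamma R$. Using \eqref{eq:c} and $-w_v\le R$, we get
\[
s(v)-c(v)\ge\min\bigl(s(v),\,16\delta_v-\ell(v),\,\gamma R\bigr)\ge\gamma\min(m(v),-w_v).
\]
Now \eqref{eq:swap} with $z=x$ yields $\sum_vc(v)\le\sum_{v\in V_x}s(v)=2\lambda$.

\emph{Case 2: $\ell(y)>4t_x$.} Here $s(v)<\ell(y)$ on $V_x$, so $c(v)\le(a(v)-16\delta_v)^+$ for every $v$. Set $\gamma=\max(2,\beta(y))\le4$.

First we check that $a(y)\le\gamma R$. If $\ell(y)=R$, then $a(y)\le R+4t_x<2R$. Otherwise $a(y)=b(y)-4m(y)+s(y)\le b(y)$. Since $\ell(y)\ge R$, it follows that $s(y)\le(\gamma-1)R$.

For $v\in V_x$ we have $s(v)\le s(y)+8\delta_v$ and $R\le d_1(v)+\delta_v$. Hence
\[
d_1(v)+s(v)\le\gamma d_1(v)+(\gamma+7)\delta_v\le\gamma w_v+15\delta_v.
\]
For $v\notin V_x$, \eqref{eq:margin} and \eqref{eq:lin} give $d_1(v)+s(v)\le\gamma w_v+12\delta_v$. Together with \eqref{eq:a} and the bound on $b$ in \eqref{eq:lin}, this shows that $c(v)\le\gamma w_v^+$ for all $v$. Thus $\sum_vc(v)\le\max(2G,\beta(y)G)$, which is at most $2\lambda$ by \eqref{eq:G}.
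\end{proof}

\paragraph{The algorithm}
For non-metric perturbations we use a known result. It is the conclusion of the argument in~\cite[Section 3]{BW}, which rests on~\cite[Theorem 5.3]{CS}.

\begin{fact}[\cite{CS,BW}]\label{fact:known}
Suppose no exchange of at most $t$ centers lowers the $k$-median cost of a set $X$ of $k$ centers, and let $\sigma$ be a Voronoi assignment to $X$. Then $\sigma$ is optimal under the perturbation that multiplies $d(v,y)$ by $3+2/t$ whenever $y\ne\sigma(v)$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $\tilde d$ is a metric with $d\le\tilde d\le d+\zeta$. Each exchange saves at least $\zeta$, so there are $O(\kappa n^4/\theta)$ exchanges. The output $\sigma$ has cost at most $\cost_d(X_0)+n\zeta\le(\kappa+\epsilon)\OPT_d$.

Rounding is monotone, so $\sigma$ is also a Voronoi assignment under $\tilde d$. By Fact~\ref{fact:known}, it is optimal under a $(3+\theta)$-perturbation of $\tilde d$. By Theorem~\ref{thm:swap}, it is also optimal under a metric 16-perturbation of $\tilde d$.

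Let $\hat d$ be either of these, and let $\alpha\le16$ be its factor. Then $\min(\hat d,\alpha d)$ is an $\alpha$-perturbation of $d$ lying between $\hat d-16\zeta$ and $\hat d$. Let $d'$ be this function in the first case, and its metric completion in the second. A shortest path has fewer than $n$ edges, so in both cases $\hat d-16n\zeta\le d'\le\hat d$. Therefore
\[
\cost_{d'}(\sigma)\le\OPT_{\hat d}\le\OPT_{d'}+16n^2\zeta\le\OPT_{d'}+\frac{\theta\,\OPT_d}{20n^2}.
\]
Lemma~\ref{lem:near} finishes the proof, since $(1+\theta)(3+\theta)\le3+\epsilon$ and $16(1+\theta)=16+\epsilon$.
\end{proof}

\section{A primal-dual algorithm for $k$-median and $k$-means}\label{sec:pd}

In this section, we lower the metric factor to 5 and allow any exponent $p$.

\begin{theorem}\label{thm:pd}
For every fixed integer $p\ge1$, there is a deterministic polynomial-time algorithm that finds $k$ centers which are optimal under a metric 5-perturbation. Their Voronoi clustering is a $5^p$-approximation and contains every 5-MLPR cluster.
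\end{theorem}

\paragraph{Proof idea}
As in~\cite{JV}, we charge a price for each center, find a price at which the number of centers jumps over $k$, and use the smaller solution to thin out the larger one. For exact optimality, the two solutions must have the same dual, and each point must be served by a center whose radius is no larger than its own. The first property follows from a uniqueness lemma. To get the second with factor 5, we interpolate between the two solutions one decision at a time. Continuity of the dual and interpolation were used for related purposes in~\cite{ARS,ANSW}.

\begin{definition}
A \emph{schedule} at price $\lambda>0$ is a nonempty finite sequence of \emph{events} $e=(y_e,r_e)$, with $y_e\in S$ and nondecreasing radii $r_e\ge0$, such that $\rho(v)=\min_e\max(r_e,d(v,y_e))$ satisfies
\begin{equation}\label{eq:sched}
\sum_v\bigl(\rho(v)^p-d(v,y)^p\bigr)^+\le\lambda\quad\text{for all }y\in S,\text{ with equality at every }y_e.
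\end{equation}
An event attaining the minimum in $\rho(v)$ is a \emph{witness} of $v$. We say that $v$ \emph{pays} $y$ if $d(v,y)<\rho(v)$.
\end{definition}

The formula for $\rho$ shows that $\rho$ is 1-Lipschitz, that $\rho(y_e)\le r_e$, and that $\rho(v)\le r_e$ whenever $v$ pays $y_e$. Some point pays each $y_e$, so $r_e>0$.

\begin{definition}
An event $f$ \emph{blocks} $e$ if $f$ is not later than $e$ and $d(y_f,y_e)\le2r_e$. A set of events is \emph{spread} if $d(y_f,y_e)\ge2r_e$ for any two of its members with $f$ earlier than $e$. A \emph{selection} is a spread set that blocks every event of the schedule.
\end{definition}

The events of a spread set have distinct locations. No point $v$ pays two of them, since that would give $d(y_f,y_e)<2\rho(v)\le2r_e$. The \emph{greedy scan} goes through the events in order and takes each one that is not blocked by an event already taken. It produces a selection.

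\begin{lemma}\label{lem:unique}
All schedules at the same price have the same function $\rho$.
\end{lemma}
\begin{proof}
Suppose two schedules give $\rho\ne\rho'$. Among the points where they differ, let $v$ minimize $\min(\rho(v),\rho'(v))$, and say $\rho(v)<\rho'(v)$. Let $e$ be a witness of $v$ in the first schedule.

Any $w$ that pays $y_e$ under $\rho$ has $\rho(w)\le r_e\le\rho(v)$, so $\rho'(w)\ge\rho(w)$ by the choice of $v$. Thus no term of \eqref{eq:sched} at $y_e$ decreases when we pass to $\rho'$. The term of $v$ strictly increases, because $d(v,y_e)\le\rho(v)<\rho'(v)$. So $\rho'$ violates \eqref{eq:sched}.
\end{proof}

\begin{lemma}\label{lem:price}
In polynomial time, we can find two schedules at a common price, with selections $I^1$ and $I^2$ such that $|I^1|\ge k\ge|I^2|$.
\end{lemma}
\begin{proof}
For a given $\lambda$, run the dual ascent of~\cite{JV}. Each point $v$ has a budget $a(v)$, which equals the current time $T$ until $v$ stops. A point $y$ becomes tight when $\sum_v(a(v)-d(v,y)^p)^+$ reaches $\lambda$, and we then record the event $(y,T^{1/p})$. A point $v$ stops as soon as $d(v,y)^p\le T$ for some tight $y$. Ties are handled in a fixed order.

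The final budgets equal $\rho^p$, and the sum at a tight point never grows again. So the recorded events form a schedule. Let $N(\lambda)$ be the size of its greedy selection. We store the $p$-th powers of the radii, which are rational.

Let $\delta$ and $\Delta$ be the smallest and largest nonzero distances. At $\lambda_-=(\delta/3)^p$, every point has an event of radius $\delta/3$, so $N(\lambda_-)=n$. At $\lambda_+=n\Delta^p$, all radii are at least $\Delta$, so $N(\lambda_+)=1$. We now use parametric search~\cite{Meg}, maintaining $N(\lambda_-)\ge k\ge N(\lambda_+)$.

The ascent has at most $2n$ times at which a point stops or becomes tight. Each is either a value $d(v,y)^p$, or is obtained from $\lambda$, these values and earlier times by additions, subtractions and one division by an integer at most $n$. Given the outcomes of the earlier comparisons, each comparison in the ascent and the scan therefore tests the sign of an affine function of $\lambda$ whose coefficients have polynomial length.

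Simulate the computation with $\lambda$ as an unknown. Whenever a nonconstant tested function has a root $\lambda_0\in(\lambda_-,\lambda_+)$, compute $N(\lambda_0)$. Replace $\lambda_-$ by $\lambda_0$ if $N(\lambda_0)\ge k$, and replace $\lambda_+$ otherwise. The sign is now constant on the open interval, and the simulation continues. This step does not need $N$ to be monotone.

At the end, all prices in $(\lambda_-,\lambda_+)$ give the same sequence of locations and the same selection, of some size $N^*$, with event times affine in $\lambda$. The conditions defining a schedule and a selection are preserved under limits. Substituting either endpoint thus gives a schedule at that price with a selection of size $N^*$. If $N^*\ge k$, pair the one at $\lambda_+$ with the ordinary run at $\lambda_+$. Otherwise, pair the one at $\lambda_-$ with the ordinary run at $\lambda_-$.
\end{proof}

By Lemma~\ref{lem:unique}, these two schedules have the same $\rho$. Merge them into one sequence $e_1,\dots,e_M$ with nondecreasing radii, keeping all events and the internal order of each schedule. The result is again a schedule with the same $\rho$.

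\begin{lemma}\label{lem:thin}
In polynomial time, we can find a spread set $F$ of exactly $k$ events such that every $v\in S$ has some $f\in F$ with $r_f\le\rho(v)$ and $d(v,y_f)\le5\rho(v)$.
\end{lemma}
\begin{proof}
For $j\in\{1,2\}$ and $0\le i\le M$, form $J^j_i$ by taking the members of $I^j$ among $e_1,\dots,e_i$ and then continuing the greedy scan through all of $e_{i+1},\dots,e_M$. This set is spread. It blocks every event after $e_i$, and also every event of the $j$-th schedule. The sequence
\[
I^1=J^1_M,\ \dots,\ J^1_0=J^2_0,\ \dots,\ J^2_M=I^2
\]
has consecutive members $A,B$ with $|A|\ge k\ge|B|$. Write $\{A,B\}=\{J^j_{i-1},J^j_i\}$. The two sets agree before $e_i$, and both follow the greedy rule after $e_i$.

We define a map $\phi:B\to A$. If $z\in A\cap B$, let $\phi(z)=z$. For any other $z\in B$, let $\phi(z)$ be an event of $A$ that blocks $z$, if there is one.

This can fail only for $z=e_i\in B\setminus A$, which we call the exceptional case. Since $|A|\ge|B|$, there is then a first event $h$ after $e_i$ on which $A$ and $B$ differ. Before $h$, the set $B$ consists of the events of $A$ together with $e_i$. By the greedy rule, $h\in A\setminus B$ and $e_i$ blocks $h$. We set $\phi(e_i)=h$. In all cases,
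\[
d(y_z,y_{\phi(z)})\le2\max(r_z,r_{\phi(z)}).
\]

Let $F$ be any set of size $k$ with $\phi(B)\subseteq F\subseteq A$. Given $v$, let $e$ be a witness of $v$ in the $j$-th schedule. Then $r_e\le\rho(v)$ and $d(v,y_e)\le\rho(v)$, and both $A$ and $B$ block $e$.

Suppose we are in the exceptional case and $e$ is earlier than $h$. Take $f\in A$ that blocks $e$. It is earlier than $h$, so it also belongs to $B$, and $f=\phi(f)\in F$. We have $r_f\le\rho(v)$ and $d(v,y_f)\le3\rho(v)$.

Otherwise, take $z\in B$ that blocks $e$, and let $f=\phi(z)$. Neither $z$ nor $f$ is later than $e$. Hence $r_f\le\rho(v)$, and
\[
d(v,y_f)\le d(v,y_e)+d(y_e,y_z)+d(y_z,y_f)\le\rho(v)+2r_e+2r_e\le5\rho(v).\qedhere
\]
\end{proof}

It remains to build the perturbation.

\begin{proof}[Proof of Theorem~\ref{thm:pd}]
The algorithm outputs $X=\{y_f:f\in F\}$. By Lemma~\ref{lem:thin}, each $v$ has a center $x(v)\in X$ with $\rho(x(v))\le\rho(v)$ and $d(v,x(v))\le5\rho(v)$. Start from the complete graph with lengths $d$. For each $v\ne x(v)$, add a shortcut of length $\rho(v)$ between $v$ and $x(v)$. The resulting shortest-path metric $q$ satisfies $d/5\le q\le d$, so $5q$ is a metric 5-perturbation.

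Each shortcut is at least as long as the value of $\rho$ at either of its endpoints. So a path from $v$ that enters its first shortcut at $u$ has length at least $d(v,u)+\rho(u)\ge\rho(v)$. Consequently,
\[
\min(q(v,y),\rho(v))=\min(d(v,y),\rho(v))\qquad\text{for all }v,y,
\]
and no term of \eqref{eq:sched} changes when $d$ is replaced by $q$. By Fact~\ref{fact:dual}, $\OPT_q\ge\sum_v\rho(v)^p-k\lambda$.

On the other hand, each $v$ has $q(v,X)\le\rho(v)$ and pays at most one member of $X$. Hence
\[
q(v,X)^p=\rho(v)^p-\sum_{x\in X}\bigl(\rho(v)^p-q(v,x)^p\bigr)^+.
\]
Summing over $v$ and using equality in \eqref{eq:sched} gives $\cost_q(X)=\sum_v\rho(v)^p-k\lambda$. So $X$ is optimal under $q$, and therefore under $5q$.

Lemma~\ref{lem:recover} now shows that every 5-MLPR cluster is returned. Finally, $\cost_d(X)\le5^p\,\OPT_q\le5^p\,\OPT_d$.
\end{proof}

\section{Conclusion}

Individually stable clusters can be recovered for $k$-median and $k$-means even when stability is required only against metric perturbations. For $k$-median, local search does this at factor $16+\epsilon$ while keeping its earlier guarantee and, up to $\epsilon$, the ratio of its starting solution. A primal-dual algorithm does it at factor 5 for every exponent.

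We do not know whether 5 can be lowered to 3, or to the factor 2 that suffices when the whole instance is resilient~\cite{AMM}. We also do not know whether factor 5 can be combined with the best worst-case ratio.

\begin{thebibliography}{99}
\bibitem{ANSW} S.~Ahmadian, A.~Norouzi-Fard, O.~Svensson, and J.~Ward. Better guarantees for $k$-means and Euclidean $k$-median by primal-dual algorithms. In \emph{FOCS}, 2017.
\bibitem{AMM} H.~Angelidakis, K.~Makarychev, and Y.~Makarychev. Algorithms for stable and perturbation-resilient problems. In \emph{STOC}, 2017.
\bibitem{ARS} A.~Archer, R.~Rajagopalan, and D.~Shmoys. Lagrangian relaxation for the $k$-median problem: new insights and continuity properties. In \emph{ESA}, 2003.
\bibitem{Arya} V.~Arya, N.~Garg, R.~Khandekar, A.~Meyerson, K.~Munagala, and V.~Pandit. Local search heuristics for $k$-median and facility location problems. \emph{SIAM J. Comput.}, 33(3), 2004.
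\bibitem{ABS} P.~Awasthi, A.~Blum, and O.~Sheffet. Center-based clustering under perturbation stability. \emph{Inform. Process. Lett.}, 112, 2012.
\bibitem{BHW} M.-F.~Balcan, N.~Haghtalab, and C.~White. $k$-center clustering under perturbation resilience. arXiv:1505.03924.
\bibitem{BLi} M.-F.~Balcan and Y.~Liang. Clustering under perturbation resilience. \emph{SIAM J. Comput.}, 45(1), 2016.
\bibitem{BW} M.-F.~Balcan and C.~White. Clustering under local stability: bridging the gap between worst-case and beyond worst-case analysis. arXiv:1705.07157, 2017.
\bibitem{BL} Y.~Bilu and N.~Linial. Are stable instances easy? \emph{Combin. Probab. Comput.}, 21(5), 2012.
\bibitem{Buhai} R.-D.~Buhai et al. A better-than-2 approximation for $k$-median, Parts I and II. arXiv:2610.18144 and arXiv:2610.17172, 2026.
\bibitem{CGLSS} V.~Cohen-Addad, F.~Grandoni, E.~Lee, C.~Schwiegelshohn, and O.~Svensson. A $(2+\varepsilon)$-approximation algorithm for metric $k$-median. In \emph{STOC}, 2025.
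\bibitem{CS} V.~Cohen-Addad and C.~Schwiegelshohn. On the local structure of stable clustering instances. In \emph{FOCS}, 2017. arXiv:1701.08423.
\bibitem{JV} K.~Jain and V.~Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{J. ACM}, 48(2), 2001.
\bibitem{Kanungo} T.~Kanungo, D.~Mount, N.~Netanyahu, C.~Piatko, R.~Silverman, and A.~Wu. A local search approximation algorithm for $k$-means clustering. In \emph{SoCG}, 2002.
\bibitem{MM} K.~Makarychev and Y.~Makarychev. Certified algorithms: worst-case analysis and beyond. In \emph{ITCS}, 2020.
\bibitem{Meg} N.~Megiddo. Combinatorial optimization with rational objective functions. \emph{Math. Oper. Res.}, 4(4), 1979.
\bibitem{OAI} OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, September 2026.
\end{thebibliography}

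\appendix
\section{Proofs from Section~\ref{sec:prelim}}\label{app}

\begin{proof}[Proof of Fact~\ref{fact:sep}]
Take the cube $\{0,1\}^N$ with the Hamming metric, and let $M=2^N$. Add two points $u,u'$ at distance $L=\lceil2\alpha M\sqrt N\rceil$ from each other, and set $k=3$. Place $u$ and $u'$ at a common distance from all points of the cube. Choose this distance so large that, under any $\max(\alpha,\gamma)$-perturbation, an optimal solution serves the cube and the pair separately. The only question is which of them gets two centers.

Let $d'$ be a metric $\alpha$-perturbation, and let $x,y$ be points of the cube. The function $f(v)=d'(v,x)-d'(v,y)$ changes by at most $2\alpha$ along each edge. The Poincar\'e inequality for the cube therefore gives $\mathrm{Var}(f)\le\alpha^2N$. By symmetry, assume $\mathbb E f\le0$. Then closing $y$ costs
\[
\sum_vf(v)^+\le M\,\mathbb E|f-\mathbb Ef|\le\alpha M\sqrt N<L.
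\]
So every optimal solution opens both $u$ and $u'$, and $\{u\}$ is $\alpha$-MLPR.

Now let $x=(0,0,\dots,0)$ and $y=(1,0,\dots,0)$. Multiply all distances in the cube by $\gamma$, except those between each point and the closer of $x$ and $y$. The centers $x,y$ serve the cube at cost at most $MN/2$. A single center has cost $MN/2$ under $d$, and at least half of this cost is scaled. So it now costs at least $(1+\gamma)MN/4$. For large $N$, the difference $(\gamma-1)MN/4$ exceeds $L$. Then $\{u,u'\}$ is an optimal cluster, so $\{u\}$ is not $\gamma$-LPR.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:near}]
Let $C$ be a cluster as in the statement, and let $\xi=\theta\,\OPT_d/(20n^2)$. Under $d'$, let $I$ be the least cost of serving $C$ with one of its points. Let $O$ be the least cost of serving $S\setminus C$ with at most $k-1$ of its points. For any solution $\tau$, split $\cost_{d'}(\tau)=I_\tau+O_\tau+K_\tau$ into the costs of pairs inside $C$, pairs outside $C$, and crossing pairs.

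Multiply $d'$ by $\mu$ inside $C$ and by $\nu$ outside $C$, where $\mu,\nu\in\{1,1+\theta\}$, and leave crossing pairs unchanged. Every optimal solution still has $C$ as a cluster. This holds by definition in the LPR case, and by Lemma~\ref{lem:sides} in the MLPR case. Hence $\OPT_{d'}=I+O$, and every $\tau$ satisfies
\begin{equation}\label{eq:scale}
\mu I_\tau+\nu O_\tau+K_\tau\ge\mu I+\nu O.
\end{equation}

\emph{Crossing pairs are long.}
Apply the same argument to $d$ itself with $\mu=\nu=2$. It shows that the crossing cost of any $\tau$ under $d$ is at most $2(\cost_d(\tau)-\OPT_d)$.

Take $u\in C$ and $v\notin C$, with centers $c$ and $c'$ in an optimal solution under $d$. Exchanging the assignments of $u$ and $v$ raises the cost by at most $2d(u,v)$. It creates crossing cost $d(u,c')+d(v,c)\ge d(c,c')-d(u,v)$. Thus $d(c,c')\le5d(u,v)$.

Alternatively, we can move all of $C$ to $c'$ and open a center at the costliest point of the optimal solution. This changes the cost by at most $n\,d(c,c')-\OPT_d/n$, so $d(c,c')\ge\OPT_d/n^2$. Therefore every crossing pair has $d(u,v)\ge\OPT_d/(5n^2)$.

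\emph{The solution $\sigma$ uses no crossing pair.}
Taking $\mu=\nu=1+\theta$ in \eqref{eq:scale} gives $\theta K_\sigma\le(1+\theta)\xi$. So $K_\sigma\le\OPT_d/(10n^2)$, which is less than the cost of one crossing pair. Hence $K_\sigma=0$, and $C$ is a union of clusters of $\sigma$.

\emph{The solution $\sigma$ does not split $C$.}
Suppose it does, so that it has at most $k-2$ centers outside $C$. Opening a center at its costliest point outside $C$ shows that $O\le(1-1/n)O_\sigma$. Hence
\[
I-I_\sigma\ge O_\sigma-O-\xi\ge O/n-\xi.
\]
We can also keep $\sigma$ outside $C$, and serve $C$ with its best center together with the costliest point for that center. This solution costs at most $(1-1/n)I+O_\sigma$, so $I-I_\sigma\ge I/n-\xi$.

On the other hand, \eqref{eq:scale} with $\mu=1+\theta$ and $\nu=1$ gives $I-I_\sigma\le\xi/\theta$. Adding the two lower bounds, we obtain
\[
\frac{\OPT_d}{n}\le\frac{I+O}{n}\le\frac{2\xi}{\theta}+2\xi\le\frac{\OPT_d}{5n^2},
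\]
which is impossible because $\OPT_d>0$.
\end{proof}

\end{document}
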